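# One algorithm matches every oracle in fixed-budget subset selection and ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $m$ out of $K$ stochastic arms with a fixed number of pulls. Our benchmark is a fully adaptive *oracle* that has $T$ pulls and knows both the loss and the list of means. It lacks only the assignment of means to arms. We give an algorithm that knows neither the loss nor the means, makes at most $T(H_m+H_{K-m})$ pulls, where $H_n$ is the $n$-th harmonic number, and has expected loss no larger than that of any oracle. The inequality has no constant and no remainder. It holds for Bernoulli, Gaussian and Poisson rewards, on every instance, for every $T$, and simultaneously for all losses that prefer better arms. For Gaussian rewards and large $T$, we show that the factor $H_m+H_{K-m}$ is optimal up to an *additive* constant. Both results extend to rankings with several cut-offs.

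**Keywords:** multi-armed bandits, subset selection, ranking, fixed budget, instance optimality

## 1 Introduction

In fixed-budget subset selection, a learner faces $K$ arms with unknown means $\theta_1,\dots,\theta_K$. It pulls one arm at a time and observes an independent reward. When its budget is spent, it *accepts* a set $S$ of $m$ arms and *rejects* the others. Three ways of scoring $S$ are common.

- **Error at tolerance $\varepsilon\ge0$.** The loss is $\mathbf 1\{\max_{j\notin S}\theta_j-\min_{i\in S}\theta_i>\varepsilon\}$. Exact identification is the case $\varepsilon=0$.
- **Aggregate regret.** The loss is the sum of the $m$ largest means minus $\sum_{i\in S}\theta_i$.
- **Shortfall.** The loss is the number of accepted arms whose mean is below a given level.

The best use of the budget depends on the loss and on the instance. We ask whether one algorithm can be optimal for all of them, and how many extra pulls this takes.

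**Prior work.** Qin (2022) asked whether fixed-budget best-arm identification admits an algorithm that is optimal on every instance. With equal budgets, no algorithm matches all the algorithms that are tuned to the instance (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). The remaining question is how much larger the budget must be.

For one arm and $\varepsilon=0$, Successive Rejects attains the best error exponent up to a factor $O(\log K)$ (Audibert et al., 2010). Khair and Komiyama (2026) obtain nearly sharp constants for its worst-case normalized exponent. For $\varepsilon>0$, the upper and lower bounds of Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) agree up to logarithms under conditions on the gaps.

For several arms, Bubeck et al. (2013) bound the error of exact identification. Gabillon et al. (2012) treat a known tolerance, given the complexity of the instance. With fixed confidence, exact identification is nearly settled instance by instance (L. Chen et al., 2017; Simchowitz et al., 2017). Separate algorithms handle aggregate regret (J. Chen et al., 2017), many good arms (Chaudhuri and Kalyanakrishnan, 2019) and coarse ranking (Katariya et al., 2018). For the three losses above in general, we know of no published fixed-budget result showing that even a polylogarithmic factor suffices on every instance.

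| fixed budget | output | loss | optimality |
|---|---|---|---|
| Audibert et al. | one arm | $\varepsilon=0$ | exponent, up to $O(\log K)$ |
| Zhao et al. | one arm | every $\varepsilon$ | some gap profiles, up to logarithms |
| Bubeck et al. | $m$ arms | $\varepsilon=0$ | upper bound |
| Gabillon et al. | $m$ arms | known $\varepsilon$ | upper bound, tuned |
| this paper | $m$ arms, several cuts | every monotone loss | every instance and budget, sharp factor |

**Existing tools: harmonic schedules and natural rules.** Harmonic allocations go back to Audibert et al. (2010). Bartlett et al. (2019) use one in tree search, finishing each depth before the next and keeping a number of candidates inversely proportional to the depth. We use this schedule on both sides of each cut-off. Settling arms early on both sides is due to Bubeck et al. (2013).

When all arms have equally many samples, ranking by sample means is optimal among symmetric rules (Bahadur and Goodman, 1952; Eaton, 1967). The closest earlier work is that of Gupta and Miescke (1984). They extend this fact to multistage procedures that sample all survivors equally and eliminate arms for good.

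**New challenges: competitors that come back.** An oracle need not work in stages. It can leave an arm, explore another in depth, and return to the first. Its sample sizes are unequal, so ranking by sample means need not be optimal for it. Because it knows the list of means, each pull also informs it about the arms it did not pull. Finally, we cannot keep all $m$ prospective winners in play until the end, since this would cost a factor $m$.

**Main results: an exact comparison and its price.**

- Our algorithm, HarmoSort, is at least as good as every oracle with $T$ pulls and uses at most $T(H_m+H_{K-m})$ pulls (Theorem 3). This includes the case $T<K$.
- Without knowing the prior, it matches the Bayes-optimal policy for every exchangeable prior and every infinite reservoir of arms (Corollary 4).
- For a set $\mathcal C$ of cut-offs, one run is optimal at all of them, at an explicit price $\Lambda$ (Theorem 3 and Corollary 5).
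- For Gaussian rewards, every algorithm with this guarantee needs $(T-2K)(\Lambda-8|\mathcal C|)$ pulls (Theorem 7).

**Algorithmic contribution and idea of the proofs.** We use no confidence intervals, and we never estimate the loss of HarmoSort. Instead, we transform an arbitrary oracle into HarmoSort one depth at a time, without increasing its loss.

When the oracle pulls an arm far from the cut-off, we pull a stand-in closer to it. We must still give the oracle rewards with the correct joint law. To do so, we exchange rewards between arms that have the same number of pulls and the same total. Such exchanges preserve the likelihood of a randomly labelled instance. The main step, Lemma 1, shows that they can be made online.

## 2 Instances, oracles, losses, and cuts

**Instances.** An instance is a multiset $\mu=\{\mu_1,\dots,\mu_K\}$ of means, with $K\ge2$. Rewards are all Bernoulli, all Poisson, or all Gaussian with a common variance. As in Audibert et al. (2010) and Simchowitz et al. (2017), arm $i$ has mean $\theta_i=\mu_{\pi(i)}$ for a uniformly random permutation $\pi$. Expectations include $\pi$. This rules out a competitor that simply names the right arms.

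**Oracles.** A *$T$-oracle* is any adaptive, possibly randomized policy that makes at most $T$ pulls and accepts $m$ arms. It may depend on $\mu$ and on the loss. It may accept arms that it never pulled.

**Definition 1.** A *monotone loss* is a real function $\ell$ of the multiset $\theta_S$ of accepted means that does not increase when an accepted mean is exchanged for a larger rejected mean. It may depend on $\mu$.

The three losses of Section 1 are monotone.

**Cuts.** Let $\mathcal C\subseteq\{1,\dots,K-1\}$ be a nonempty set of *cuts*. For a position $k\in\{1,\dots,K\}$, define its distance to the cuts, and then the *price*, by

$$d(k)=\min_{m\in\mathcal C}\max(k-m,\;m+1-k),\qquad \Lambda=\sum_{k=1}^K\frac1{d(k)}.$$

Subset selection is the case $\mathcal C=\{m\}$, where $\Lambda=H_m+H_{K-m}\le\ln(m(K-m))+2$.

Finally, for a finite multiset $P$ of integers, let $P[s]$ be the number of its elements that are at least $s$. We write $P\preceq Q$ if $P[s]\le Q[s]$ for all $s$.

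## 3 Parameter-free selection that matches every oracle

### 3.1 The HarmoSort algorithm

> **Parameters:** $T$, $\mathcal C$
>
> **Initialization:** Number the arms at random and put arm $k$ in position $k$.
>
> **For** $h=1$ to $T$:
> 1. Call position $k$ *open* if $d(k)\le T/h$. Pull once every arm in an open position.
> 2. Within each maximal run of consecutive open positions, sort the arms by decreasing total reward. Break ties by arm number.
>
> **Output** for each $m\in\mathcal C$ the set $S_m$ of arms in positions $1,\dots,m$.

The set of open positions shrinks, so the arms compared in round $h$ all have $h$ pulls. Position $k$ is open for $\lfloor T/d(k)\rfloor$ rounds. The total number of pulls is therefore

$$\sum_{k=1}^K\lfloor T/d(k)\rfloor\le T\Lambda .$$

**Remark (few batches).** Fix an integer $B\ge1$, let $q=\lceil K^{1/B}\rceil$, and round each $d(k)$ down to a power of $q$. The algorithm then needs at most $B$ batches and $2|\mathcal C|BK^{1/B}T$ pulls. Rounding down only opens more positions, so the proof of the loss guarantee below applies unchanged.

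### 3.2 Analysis of HarmoSort

We first study a game played on fair bits. The proofs are in Appendices A to C.

**The table game.** Each arm $i$ in a finite set $I$ has an integer starting score $x_i$. A table $\xi\in\{0,1\}^{I\times n}$ is drawn uniformly. The score of arm $i$ at depth $h$ is $x_i(h)=x_i+\xi_{i,1}+\dots+\xi_{i,h}$.

A deterministic *strategy* reads entries adaptively, each row from left to right, and then accepts $m$ arms. It *touches* an arm if it reads an entry of that row. It has *widths* $w_1,\dots,w_n$ if, on every table, it reads at most $w_h$ entries of column $h$.

The payoff is $\Phi(P,M)$. Here $M$ is the multiset of all final scores $x_i(n)$, whether read or not, and $P$ is that of the accepted arms. We assume only that

$$P\preceq Q\ \Longrightarrow\ \Phi(P,M)\le\Phi(Q,M).\tag{1}$$

The *value* of a strategy is its expected payoff.

**Lemma 1 (substitution).** *Let $G\subseteq I$, and let $A$ be a strategy that, on every table, touches or accepts at most $b$ arms of $G$. Let $G^+$ consist of $\min(b,|G|)$ arms of $G$ with the highest starting scores, with ties broken arbitrarily, and let $F=G\setminus G^+$. There exist a strategy $A'$, which is shown the rows of $F$ for free, and a bijection $\xi\mapsto\zeta$ of tables such that, comparing $A'$ on $\xi$ with $A$ on $\zeta$:*

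1. *$A'$ accepts no arm of $F$, and outside $G$ it reads and accepts exactly what $A$ does;*
2. *in each column, $A'$ reads as many entries outside $F$ as $A$ reads in total;*
3. *the payoff of $A'$ is at least that of $A$.*

A *band rule* with half-widths $(a_h,b_h)_{h\le n}$ is the following strategy. Before column $h$, it ranks the unsettled arms by current score, breaking ties by arm number. If $m'$ places remain to be filled, it accepts the arms of rank at most $m'-a_h$ and rejects those of rank above $m'+b_h$. It reads column $h$ for the others. After column $n$, it fills the remaining places with the best unsettled arms.

**Lemma 2.** *If $a_h,b_h\ge w_h$ for all $h$, then the value of the band rule is at least that of every strategy with widths $w$.*

A $T$-oracle can give an $h$-th pull to at most $\lfloor T/h\rfloor$ arms. Lemma 2 therefore leads to our main result.

**Theorem 3.** *For every instance, every $T\ge1$, every $m\in\mathcal C$, every monotone loss $\ell$, and every $T$-oracle with output $S$ of size $m$, the output of HarmoSort satisfies*

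$$\mathbb E\,\ell(\theta_{S_m})\le\mathbb E\,\ell(\theta_S).$$

If $\ell$ is monotone, so is $\mathbf 1\{\ell>t\}$. The loss of HarmoSort is thus *stochastically* smaller than that of the oracle.

**Corollary 4 (unknown priors).** *Under any exchangeable prior on the means and any nonnegative monotone loss, the Bayes risk of HarmoSort is at most the optimal Bayes risk with $T$ pulls. The same holds for selecting $m$ arms from an infinite i.i.d. reservoir, for losses that depend only on the accepted means. In that case at most $T(H_m+H_T)$ pulls are used.*

**Corollary 5 (rankings).** *Consider any policy that makes at most $T$ pulls and returns a ranking. For every loss $\sum_{m\in\mathcal C}\ell_m$, where $\ell_m$ is a monotone loss of the top $m$ arms, HarmoSort has no larger expected loss. Its probability of an error at tolerance $\varepsilon$ at some cut is at most $|\mathcal C|$ times that of the policy.*

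For example, the discounted cumulative gain of an ordered list of $r<K$ arms is covered by $\mathcal C=\{1,\dots,r\}$, at price $\Lambda=r+H_{K-r}$.

### 3.3 Discussion of the upper bound

**Comparison with tuned algorithms.** An algorithm that is given the tolerance, the gaps or the number of good arms is a $T$-oracle. In our reward families, HarmoSort inherits all its fixed-budget guarantees for monotone losses, with the same constants, once the budget is multiplied by $\Lambda$. One run does so for all tolerances together. For $K=1000$ and $m=100$, the price is below $12.6$.

**Comparison with gap-based bounds.** The bound of Bubeck et al. (2013) is vacuous when $T<K$, or when the $m$-th and $(m+1)$-th means are nearly tied. Theorem 3 covers both situations. It can also be read in reverse: a lower bound on the loss of this one explicit algorithm is a lower bound for all $T$-oracles on the same instance.

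**Other reward laws.** Some restriction on the laws is needed, because otherwise an oracle could recognize an arm from the support of a single reward. For rewards in $[0,1]$, one can replace each reward $y$ by a Bernoulli$(y)$ draw. HarmoSort then matches the best oracle for the Bernoulli instance with the same means.

## 4 The price of not knowing the instance

In this section, rewards are Gaussian with unit variance. The proofs are in Appendices D and E.

### 4.1 An oracle for one outstanding arm

A sharp lower bound requires a nearly optimal oracle. Ours applies a one-sided sequential probability ratio test to one arm after another.

**Lemma 6.** *Suppose that one of $j\ge2$ arms has mean $a$ and the others have means at most $a-\Delta$. For every integer $t\ge1$, a policy that depends only on $(a,\Delta,j,t)$ and makes at most $t+j$ pulls finds the arm of mean $a$, except with probability at most*

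$$2(t+1)^j\exp\left(-\frac{t\Delta^2}{2(1+\sqrt j)^2}\right).$$

### 4.2 Analysis of the price

**Theorem 7.** *Let $T>2K$. Consider an algorithm that makes at most $T'$ pulls and returns a set of $m$ arms for each $m\in\mathcal C$. Suppose that for every instance, every $m\in\mathcal C$ and every $\varepsilon\ge0$, its probability of error at tolerance $\varepsilon$ is at most that of every $T$-oracle. Then*

$$T'\ge(T-2K)\,(\Lambda-8|\mathcal C|).$$

### 4.3 Discussion of the lower bound

**Sharpness.** For one cut and $T\to\infty$, the smallest possible ratio $T'/T$ lies between $H_m+H_{K-m}-8$ and $H_m+H_{K-m}$. It is therefore $\ln m+\ln(K-m)+O(1)$. Each side of the cut contributes its own logarithm, so the price of selecting half of the arms is asymptotically twice that of selecting one.

**What remains open.** Theorem 7 concerns optimality at all tolerances together, and a smaller factor may suffice for one fixed loss. It does not cover $T\le2K$. For rankings, our exact comparison applies to losses that add over the cuts. We do not know whether it extends to all ranking losses.

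## Appendix A. Proof of Lemma 1

We need two facts. The first is the parking rule of Konheim and Weiss (1966). The second attaches the randomness to sites, as in Diaconis and Fulton (1991).

**(F1)** *If $P\preceq Q$ and $s\in P$, then $Q$ has a smallest element $r\ge s$, and $P-\{s\}\preceq Q-\{r\}$.*

The element $r$ exists because $Q[s]\ge P[s]\ge1$. At thresholds $t\le s$ both counts drop by one, and at thresholds $t>r$ neither changes. For $s<t\le r$, we have $Q[t]=Q[s]\ge P[s]\ge P[t]+1$.

**(F2)** *Attach a long enough list of bits to each integer $s$. Let $P_s$ be the multiplicity of $s$ in $P$. Define $\Psi(P)$ by adding the first $P_s$ bits of list $s$ to the elements of $P$ equal to $s$, one bit each. Then $P\preceq Q$ implies $\Psi(P)\preceq\Psi(Q)$.*

Let $U_s(c)$ be the sum of the first $c$ bits of list $s$. Then $\Psi(P)[s+1]=P[s+1]+U_s(P_s)$, and

$$U_s(P_s)-U_s(Q_s)\le\max(P_s-Q_s,0)\le Q[s+1]-P[s+1].$$

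The last inequality uses $P\preceq Q$ at $s$ and at $s+1$.

**Step 1: the strategy $A'$.** We run $A$ on a virtual table $\zeta$ that is filled in on demand. Outside $G$, the rows of $\zeta$ are those of $\xi$, and $A'$ does what $A$ does. The rest of the construction concerns only $G$.

We call the arms of the virtual table *copies*, and those of $\xi$ *real arms*. A copy, or a real arm of $G^+$, *rests at depth $h$* if exactly $h$ of its entries have been read. The *site* of the entry $\xi_{i,h+1}$ is $(h,x_i(h))$. An entry is *known* if its row is in $F$ or $A'$ has read it. It is *used* once it has been given to $A$ as an answer.

Suppose that $A$ requests the next entry of a copy that rests at depth $h$ with score $s$.

- **(R1)** Among the arms of $G^+$ that rest at depth $h$ with score at least $s$, choose one of lowest score. Call it $p$.
- **(R2)** Read $\xi_{p,h+1}$. If $x_p(h)=s$, answer with this entry. Otherwise, answer with a known, unused entry at site $(h,s)$.

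When $A$ stops, go through its accepted copies in order of arm number. For each one, choose $p$ by (R1), accept $p$, and remove both from further consideration. All ties are broken by arm number. Claims 1 and 2 of the lemma follow once we know that the rules never fail.

**Step 2: (R1) never fails.** For $h\ge1$, let $V_h$ and $R_h$ be the multisets of scores of the copies, and of the arms of $G^+$, that currently rest at depth $h$. Both start empty. We claim that $V_h\preceq R_h$ at all times.

Departures and acceptances preserve this relation by (F1). Arrivals come in pairs, one copy and one real arm. If the two had equal scores, they receive the same bit. Otherwise the real arm was ahead by at least one. In both cases it arrives with a score at least that of the copy. This proves the claim, so (R1) succeeds at every depth $h\ge1$.

At depth $0$, (R1) is called for distinct copies, each either touched for the first time or accepted untouched. There are at most $b$ such calls. The scores in any initial segment of these calls form a sub-multiset of the starting scores of $G$ of size at most $b$. This multiset is $\preceq$ the starting scores of $G^+$. Applying (F1) call by call shows that every call succeeds.

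**Step 3: (R2) never fails.** Suppose that $x_p(h)>s$. Then no arm of $G^+$ rests at depth $h$ with score $s$. Let $N$ be the number of copies that have reached depth $h$ with score $s$ so far, including the current one. At most $N-1$ entries at site $(h,s)$ are used, so it suffices to find $N$ known entries there.

If $h=0$, take the $N$ real arms with starting score $s$. If $h\ge1$, the $N$ copies arrived through $N$ distinct known entries of column $h$. Each of these entries had the same site as the copy that received it. The $N$ real arms that own them therefore also have score $s$ at depth $h$.

In both cases, each of these $N$ real arms is in $F$ or has been read to depth at least $h$. In the latter case it does not rest at depth $h$, so it has been read further. Hence its entry in column $h+1$ is known, and this entry has site $(h,s)$.

**Step 4: completing $\zeta$.** This step serves only the analysis. After the run, we fill the missing entries of $\zeta$ column by column. Suppose that the first $h$ columns are complete, and that copies and real arms have the same multiset of scores at depth $h$. This holds for $h=0$.

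At each site $(h,s)$, there are then as many unused real entries as copies with a missing next entry. List these copies, with the accepted ones first. List these entries, starting with those of the accepted real arms that were read to depth at most $h$. The latter entries are indeed unused, because they were never known. Break ties by arm number and match the two lists in order.

Every real entry in column $h+1$ has now been given to exactly one copy at the same site. So the multisets of scores agree at depth $h+1$. In particular, $\xi$ and $\zeta$ have the same multiset $M$ of final scores.

**Step 5: $\xi\mapsto\zeta$ is a bijection.** We recover $\xi$ from $\zeta$. Since $A$ is deterministic, $\zeta$ determines its ordered requests and its output.

Suppose that we have recovered the first $h$ columns of $\xi$, and hence all real scores at depths at most $h$. A choice by (R1) at depth $l$ depends only on the request, on the scores at depth $l$, and on earlier choices by (R1) at depths $l-1$ and $l$. All choices by (R1) at depths at most $h$, including acceptances, are therefore determined.

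These choices determine which entry (R2) selects at each request at depth $h$. They also determine the matching of Step 4 at depth $h$. Neither selection looks at the values in column $h+1$ of $\xi$. Thus column $h+1$ of $\zeta$ is column $h+1$ of $\xi$ rearranged by a known permutation, which we invert. The map is injective on a finite set, so it is a bijection.

**Step 6: comparing payoffs.** Let $P^h$ be the multiset of depth-$h$ scores of the accepted copies that were read to depth at most $h$. Define $Q^h$ in the same way for the accepted real arms of $G$.

Each accepted copy was paired with a real arm that stopped at the same depth with at least the same score. Hence $P^0\preceq Q^0$. To pass from depth $h$ to depth $h+1$, both multisets first undergo the map $\Psi$ given by the lists of Step 4. They then receive the pairs that stopped at depth $h+1$. By (F2) and induction, $P^n\preceq Q^n$.

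The accepted arms outside $G$ are the same in both runs, and so is $M$. Claim 3 now follows from (1). ∎

## Appendix B. Proof of Lemma 2

We use induction on $n$, over all table games. For $n=0$, the band rule accepts the $m$ highest scores, which is optimal by (1).

Let $n\ge1$ and let $A$ have widths $w$. Denote the arms by $1,\dots,|I|$ in the order in which the band rule first ranks them. Put $G_{\rm top}=\{1,\dots,m\}$ and $G_{\rm bot}=I\setminus G_{\rm top}$.

**Untouched arms can be accepted in order.** Suppose that $A$ stops with arms $i<j$ untouched, and accepts $j$ but not $i$. Conditionally on what it has read, their rows are uniform and independent of the rest of the table.

Exchange the two rows after the first depth, possibly $0$, at which their scores coincide. If they never coincide, do nothing. This is the reflection of Karlin and McGregor (1959). It is an involution and it preserves $M$.

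If the scores meet, the new final score of $i$ equals the old final score of $j$. If they never meet, $i$ stays above $j$, because $x_i\ge x_j$ and the difference changes by at most one per column. By (1), accepting $i$ instead of $j$ does not decrease the value. After repeated exchanges, we may assume that the accepted untouched arms precede the rejected untouched arms.

**Few arms on each side are affected.** At most $w_1$ arms of $G_{\rm bot}$ are touched or accepted. This is clear if no untouched arm of $G_{\rm bot}$ is accepted. Otherwise every untouched arm of $G_{\rm top}$ is accepted, so

$$\#\{\text{accepted in }G_{\rm bot}\}=\#\{\text{rejected in }G_{\rm top}\}\le\#\{\text{touched in }G_{\rm top}\}.$$

Adding the touched arms of $G_{\rm bot}$ gives at most $w_1$. By symmetry, at most $w_1$ arms of $G_{\rm top}$ are touched or rejected.

**Settling the bottom.** Apply Lemma 1 with $G=G_{\rm bot}$ and $b=b_1$. Since $\zeta$ is uniform, the value does not decrease. The new strategy rejects all arms of rank above $m+b_1$.

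Condition on the rows of these arms. We obtain a table game on the other arms, whose payoff still satisfies (1), and a strategy for it with widths $w$. By claim 1 of Lemma 1, this strategy still touches or rejects at most $w_1$ arms of $G_{\rm top}$.

**Settling the top.** Negate the starting scores, flip all bits, and exchange the roles of acceptance and rejection. Scores become $h-x_i(h)$. On multisets of equal size, negation and complementation in $M$ each reverse $\preceq$, so the mirrored payoff satisfies (1).

Apply Lemma 1 to the mirrored game with $G=G_{\rm top}$ and $b=a_1$. In the original game, the resulting strategy accepts all arms of rank at most $m-a_1$, and its value is again no smaller. Condition on the rows of these arms too.

**Induction.** The arms that remain are exactly those for which the band rule reads column $1$. Condition on these entries. What is left is a table game with $n-1$ columns, a payoff that satisfies (1), and a strategy with widths $w_2,\dots,w_n$.

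By induction, the continuation of the band rule is at least as good. This continuation does not depend on the rows of the settled arms. Averaging over everything on which we conditioned finishes the proof. ∎

## Appendix C. Proofs of Theorem 3 and its corollaries

Fix $m\in\mathcal C$. In round $h$, the run of open positions that contains $m$ and $m+1$ has the form $(m-a_h,m+b_h]\cap\{1,\dots,K\}$, with deterministic $a_h,b_h\ge\lfloor T/h\rfloor$. These runs are nested, and an arm that leaves them never crosses the cut $m$ again. So $S_m$ is the output of a band rule with $n=T$ and zero starting scores.

A $T$-oracle has widths $w_h=\lfloor T/h\rfloor$. It remains to transfer Lemma 2, for arbitrary $n$ and $w$, from fair bits to rewards.

**Bernoulli rewards.** Condition on the oracle's internal randomness. Draw $n$ rewards for each arm in advance, giving a table $\xi$ with row sums $s_i$. Put $L(u,s)=u^s(1-u)^{n-s}$. For any strategy with output $S=S(\xi)$,

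$$\mathbb E\,\ell(\theta_S)=\sum_\xi D,\qquad D=\frac1{K!}\sum_\pi\ell(\mu_{\pi(S)})\prod_{i=1}^K L(\mu_{\pi(i)},s_i).$$

The quantity $D$ depends only on the multisets $P=\{s_i:i\in S\}$ and $M=\{s_1,\dots,s_K\}$. With $\Phi=-2^{Kn}D$, the expected loss is minus the value in the table game. We only need to check (1).

Replace $j\in S$ by some $i\notin S$ with $s_i>s_j$. Group the permutations in pairs that differ by exchanging the means of $i$ and $j$. For one such pair, call these means $u\ge v$, and let $W$ be the multiset of the other accepted means. The pair's contribution to the decrease in $D$ is a nonnegative multiple of

$$\big[\ell(W+\{v\})-\ell(W+\{u\})\big]\,\big[L(u,s_i)L(v,s_j)-L(v,s_i)L(u,s_j)\big].$$

The first factor is nonnegative by Definition 1. The second equals

$$(uv)^{s_j}\big((1-u)(1-v)\big)^{n-s_i}\Big[\big(u(1-v)\big)^{s_i-s_j}-\big(v(1-u)\big)^{s_i-s_j}\Big]\ge0 .$$

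So the replacement does not decrease $\Phi$.

Now let $P\preceq Q$ be sub-multisets of $M$ of size $m$. Cancel their common part and match the remaining elements in sorted order. This turns $P$ into $Q$ by replacements of the above kind, which proves (1).

**Gaussian rewards.** Rescale so that the variance is one. For a large integer $N$, give arm $i$ Bernoulli rewards of mean $\frac12+\theta_i/(2\sqrt N)$. This map is increasing in $\theta_i$, so $\ell$ remains monotone in the new means.

Simulate one Gaussian pull by $Z=(2(Y+V)-N)/\sqrt N$, where $Y$ is the sum of $N$ Bernoulli pulls and $V$ is an independent uniform variable on $(-\frac12,\frac12)$. The simulated oracle has the widths $w_h$, each repeated $N$ times. By the Bernoulli case, it is no better than the band rule with each $(a_h,b_h)$ repeated $N$ times. That rule settles arms only between blocks.

By the de Moivre–Laplace local limit theorem and Scheffé's lemma, the law of $Z$ converges in total variation to $\mathcal N(\theta_i,1)$. The same then holds for the whole $K\times n$ table. Hence the expected loss of the simulated oracle converges to that of the Gaussian oracle.

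At depth $0$ both band rules rank by arm number. At later block ends, ranking by Bernoulli totals agrees with ranking by the sums of the $Z$'s, unless two such sums are within $2n/\sqrt N$ of each other. The probability of this event tends to zero. So the expected loss of the band rule also converges, and the inequality passes to the limit.

**Poisson rewards.** Use Bernoulli means $\theta_i/N$ and $Z=Y$. The binomial law converges to the Poisson law in total variation, and both band rules are the same function of the block sums. ∎

**Proof of Corollary 4.** Given the multiset of means, an exchangeable prior assigns them to the arms uniformly at random. Apply Theorem 3 and average. With a reservoir, a policy pulls or accepts at most $T+m$ arms. Numbering them in order of first use reduces the problem to $K=T+m$ i.i.d. arms. ∎

**Proof of Corollary 5.** The top $m$ arms of the competing ranking are the output of a $T$-oracle. Summing Theorem 3 over $m\in\mathcal C$ gives the first claim. For the second, the error probability of HarmoSort at each cut is at most the competitor's probability of an error at some cut. A union bound concludes. ∎

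## Appendix D. Proof of Lemma 6

Put $\eta=1/(1+\sqrt j)$ and $z=\eta^2\Delta t/2$. Let $Z_i(h)$ be the sum of the first $h$ rewards of arm $i$ minus $h(a-\Delta/2)$. Let $\tau_i$ be the first $h$ with $Z_i(h)<-z$.

The policy takes the arms in order and pulls arm $i$ until time $\tau_i$, when it discards it. Once $t+j$ pulls are spent, it returns the first arm not yet discarded. If all arms are discarded, it returns any arm.

For the arm of mean $a$, the process $e^{-\Delta Z_i(h)}$ is a nonnegative martingale that starts at one. By Ville's inequality, this arm is discarded with probability at most $e^{-\Delta z}$.

If it is never discarded, an error requires $\sum_i\tau_i>t+j$, where the sum runs over the other $j-1$ arms. There are then integers $0\le h_i<\tau_i$ with $\sum_ih_i=t$, and they satisfy $\sum_iZ_i(h_i)\ge-(j-1)z$.

For fixed $(h_i)$, this sum is Gaussian with variance $t$ and mean at most $-t\Delta/2$. Since $1-(j-1)\eta^2=2\eta$, we have $t\Delta/2-(j-1)z=t\Delta\eta$. The event therefore has probability at most $e^{-t\Delta^2\eta^2/2}=e^{-\Delta z}$. A union bound over at most $(t+1)^j$ choices of $(h_i)$ concludes. ∎

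## Appendix E. Proof of Theorem 7

As in Carpentier and Locatelli (2016), we compare one base instance with instances in which a single arm is moved. We may assume that the algorithm first shuffles the arms, so that its guarantee holds for each fixed labelling. Put $t=T-2K$. All limits are taken as $R\to\infty$, with $K$ and $T$ fixed.

**The base instance.** For $1\le k<K$, let $\delta(k)=\min_{m\in\mathcal C}|k-m|$. Define the means $\nu$ by

$$\nu_K=0,\qquad \nu_k-\nu_{k+1}=R^{2\delta(k)+2}.$$

All gaps tend to infinity, so the oracle that pulls each arm once has vanishing error at tolerance $0$. Under $\nu$, the algorithm therefore returns $S_m=\{1,\dots,m\}$ with probability $1-o(1)$, for each $m\in\mathcal C$.

**Moving one arm.** Fix $m\in\mathcal C$ and $d\ge1$ such that $k=m+d<K$ and $\delta(m+i)=i$ for $0\le i\le d$. Let $\Delta=R^{2d+1}$.

Every gap of $\nu$ is at most $\Delta/R$ or at least $R\Delta$. So each arm is either *near*, with mean within $K\Delta/R$ of $\nu_m$, or *far*, with mean at least $R\Delta$ away from $\nu_m$. The near arms form an interval that contains $m$ and ends at $k$.

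Let $\nu'$ agree with $\nu$ except that $\nu'_k=\nu_m+\Delta$. We continue to call arm $k$ near. Set $\varepsilon=\Delta/2$.

**An oracle for $\nu'$.** Pull every arm once. Classify it as far below, near, or far above, using the thresholds $\nu_m\pm R\Delta/2$. For large $R$, some arm is misclassified with probability at most $2Ke^{-R^2\Delta^2/32}$. If the class sizes are wrong, stop and return any set.

Otherwise, reject the $K-k$ arms classified as far below. Choose any $d+1$ arms classified as near. Run the policy of Lemma 6 on them with fresh pulls, with $a=\nu_m+\Delta$ and gap $\Delta(1-K/R)$. Reject the $d$ arms that it does not return, and accept the remaining $m$ arms. This takes at most $K+t+d+1\le T$ pulls.

Suppose that the classification is right and that arm $k$ is not rejected. Then no rejected mean exceeds an accepted mean by more than $2K\Delta/R$, which is below $\varepsilon$ for large $R$. The oracle's error probability at tolerance $\varepsilon$ is thus at most

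$$q=\exp\left(-(1-o(1))\,\frac{t\Delta^2}{2(1+\sqrt{d+1})^2}\right).$$

**Change of measure.** Under $\nu'$, a set of $m$ arms that omits $k$ contains an arm of mean at most $\nu_m$, so it is an error at tolerance $\varepsilon$. The event $E=\{k\notin S_m\}$ therefore satisfies $\mathbb P_{\nu'}(E)\le q$, while $\mathbb P_\nu(E)=1-o(1)$.

Let $N_k$ be the number of pulls of arm $k$, and let $\mathrm{kl}$ be the binary relative entropy. The two instances differ only at arm $k$, so Lemma 1 of Kaufmann et al. (2016) gives

$$\mathbb E_\nu[N_k]\,\frac{(\nu'_k-\nu_k)^2}{2}\ \ge\ \mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big)\ \ge\ \mathbb P_\nu(E)\ln\frac1q-\ln2 .$$

Since $\nu'_k-\nu_k=(1+o(1))\Delta$ and $\Delta\to\infty$, we obtain

$$\mathbb E_\nu[N_k]\ge\frac{t}{(1+\sqrt{d+1})^2}-o(1).\tag{2}$$

Negate the means and exchange acceptance with rejection. The same argument gives (2) for $k=m+1-d$, whenever $m-d\ge1$ and $\delta(m-i)=i$ for $0\le i\le d$.

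**Summing over the arms.** Assign each position to a cut that attains the minimum in the definition of $d(k)$, taking the smaller cut in a tie. The positions assigned to one side of a cut lie at distances $1,\dots,n$ from it, for some $n\ge0$. They contribute $H_n$ to $\Lambda$.

If there is another cut on that side, it is at least $2n-1$ away. Hence (2) applies at the distances $d=1,\dots,n-1$. For $n\ge1$,

$$\sum_{j=2}^{n}\frac1{(1+\sqrt j)^2}\ \ge\ \left[2\ln(1+\sqrt x)+\frac2{1+\sqrt x}\right]_{x=2}^{x=n+1}\ \ge\ \ln n-3\ \ge\ H_n-4 .$$

There are at most $2|\mathcal C|$ sides, and $\sum_k\mathbb E_\nu[N_k]\le T'$. Letting $R\to\infty$ yields $T'\ge t(\Lambda-8|\mathcal C|)$. ∎
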